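# On the Number of Scalar Problems Needed to Approximate the Efficient Outcomes in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helbig showed how to approximate a connected set of efficient outcomes of a bicriterion problem, within distance $\varepsilon$, by finitely many efficient outcomes. We drop connectedness, keep only closedness and boundedness assumptions, and determine how many Pascoletti–Serafini problems are needed. For two criteria whose efficient outcomes have given end points and ranges $W\ge H$, the worst-case number for deterministic procedures is $(W+2H)/\varepsilon$, up to an additive error of at most 4. For $k\ge3$ criteria with ranges at most $D$, no bound in terms of $D/\varepsilon$ exists. If the trade-offs are bounded by $K\ge k$ and $\varepsilon\le D/4$, the worst-case number is of exact order $K^{k-2}(D/\varepsilon)^{k-1}$ for fixed $k$. Two rounds of scalar problems attain this order, and one round does not.

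**Key words.** Vector optimization, efficient outcomes, coverage error, scalarization, worst-case complexity.

## 1. Motivation and Statement of the Results

Consider the minimization of $f:\mathbb R^n\to\mathbb R^k$, $k\ge2$, over a non-empty set $Z$. The relations $\le$ and $<$ between vectors are meant in every component. Put $Y:=f(Z)$ and $P:=Y+\mathbb R^k_+$. The set $N$ of *efficient outcomes* consists of all $y\in Y$ such that $y'\in Y$ and $y'\le y$ imply $y'=y$. A finite set $R$ is an *$\varepsilon$-approximation* if

$$R\subseteq N\qquad\text{and}\qquad \sup_{y\in N}\ \min_{y'\in R}\|y-y'\|\le\varepsilon. \tag{1}$$

The supremum is the coverage error of Sayın [16]. Throughout we assume that

$$Y\text{ is bounded from below,}\qquad P\text{ is closed,}\qquad N\text{ is bounded.}\tag{2}$$

This holds, for example, whenever $Y$ is compact.

For $k=2$, let $a$ and $b$ be the efficient outcomes with smallest first and smallest second component. Put $W:=b_1-a_1$ and $H:=a_2-b_2$. We exclude the trivial case $a=b$ and number the criteria so that $W\ge H>0$.

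Helbig ([6], Corollaries 4.2 and 4.3) constructs an $\varepsilon$-approximation in the Euclidean norm when $k=2$ and $N$ is connected. The finer of his two bounds, in the form which reproduces the table of his Example 5.1, asks for $(W^2+H^2)/(2H\varepsilon)+1$ points. Boffadossi, Leonesio and Fagiano ([1], Proposition 2) obtain the number $\lceil (W+H)/(2\varepsilon)\rceil+1$ for a closely related estimation problem. They need about half as many points for a particular interpolating curve. They also assume that $N$ is a curve, and they leave discontinuous fronts and more than two criteria to future work.

Disconnected bicriterion problems can be treated by the box algorithm of Hamacher, Pedersen and Ruzika [5], which Kuhn ([11], Chapter 4) adapts to the coverage error; see also [7]. We therefore do not regard a bound of order $1/\varepsilon$ as new. Our first result gives the optimal number of scalar problems up to an additive constant. Scalar problems and procedures are defined in Section 2. The computation of $a$ and $b$ is not counted.

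THEOREM 1.1. *Let $k=2$ and $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. Let $m^*(\varepsilon)$ be the least number of scalar problems with which a deterministic procedure achieves (1) for every problem satisfying (2) and having the given end points $a,b$. Then*

$$\frac{W+2H}{\varepsilon}-4\ \le\ m^*(\varepsilon)\ \le\ \frac{W+2H}{\varepsilon}.$$

*The procedure giving the upper bound solves only $\lceil (W+H)/(2\varepsilon)\rceil-1$ scalar problems if $N$ happens to be connected.*

For three criteria, Kuhn and Ruzika [12] guarantee a coverage error within a bounded number of iterations, but their points need not be efficient. Kirlik and Sayın use bilevel subproblems [8] or treat discrete problems [9]. The approximate Pareto sets of [2], [13] and the enclosures of [3] are judged by dominance-based measures; see [18] for a recent comparison. Such measures alone do not bound the distance in (1).

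They do so under bounded trade-offs. Following Geoffrion [4], we say that $y\in N$ has *trade-off bound* $K\ge1$ if

$$\max_j\,(y_j-y'_j)\le K\max_l\,(y'_l-y_l)\qquad\text{for all }y'\in Y. \tag{3}$$

If this holds throughout $N\subseteq[0,D]^k$, the usual grid of constraint problems with mesh $\varepsilon/K$ gives (1) in the maximum norm. It uses $O((KD/\varepsilon)^{k-1})$ scalar problems. Our second result shows that one factor $K$ can be saved, and no more.

THEOREM 1.2. *Let $k\ge3$, $K\ge k$ and $0<\varepsilon\le D/4$, and use the maximum norm. Consider the problems satisfying (2) for which $N\subseteq[0,D]^k$ and all efficient outcomes have trade-off bound $K$. Up to factors depending only on $k$, the least worst-case number of scalar problems needed for (1) is*

$$K^{k-2}\,(D/\varepsilon)^{k-1}.$$

*It is attained with two rounds of scalar problems. The lower bound remains true if arbitrary lower semicontinuous functions of the outcome may be minimized.*

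The exponent $k-2$ explains why no trade-off bound is needed for two criteria. For three criteria some additional assumption is unavoidable, even for linear problems (Proposition 5.3). We have not found either theorem in the literature. The constants in Theorem 1.2 are not claimed to be optimal.

Several tools are known. The parameter (6) is, up to an affine change, the rotated coordinate of [1]. Searching below the corner between known points is standard in enumeration methods [15]. The maximal points in Lemma 3.3 resemble the local upper bounds of [10]. Lower bounds by indistinguishable instances appear, for a different question, in [17].

## 2. On the Scalar Problems

Let $e=(1,\dots,1)$, and let $e^1,\dots,e^k$ be the unit vectors. For $p\in\mathbb R^k$ and $q\in\mathbb R^k_+\setminus\{0\}$, the problem of Pascoletti and Serafini [14] is

$$OP(p,q):\qquad \min t\quad\text{subject to}\quad x\in Z,\ \ f(x)\le p+tq. \tag{4}$$

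For $q>0$ this is the problem used in [6]. For $q=e^i$ it is the constraint method. We write $M$ for its optimal value, with $M=+\infty$ in case of infeasibility.

LEMMA 2.1. *(a) We have $P=N+\mathbb R^k_+$. For $k=2$, the points $a$ and $b$ exist.*

*(b) If (4) is feasible and $z:=p+Mq$, then some $y\in N$ satisfies $y\le z$, and no $y\in Y$ satisfies $y<z$.*

*Proof.* (a) For $z\in P$ the set $\{y\in P\mid y\le z\}$ is compact. A minimizer of $\sum_l y_l$ on this set is minimal in $P$, and so lies in $N$. Consequently, the lexicographic minima of the compact set $\operatorname{cl}N\subseteq P$ are lexicographic minima of $P$ and belong to $N$.

(b) The set $\{t\mid p+tq\in P\}$ is closed and bounded from below. Hence $z\in P$, and (a) applies. If $y<z$, then $y\le z-\theta q$ for small $\theta>0$, contrary to the definition of $M$. □

To *solve one scalar problem* means to obtain $M$ and, if $M<\infty$, one efficient optimal solution of (4). Its outcome is called the *answer*. Efficiency can be enforced by minimizing $\sum_l f_l$ over the optimal set; compare Lemma 2.3 of [6]. This second stage is counted as part of the scalar problem.

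A *procedure* has access to the vector problem only through scalar problems, each of which may depend on the earlier results. Its output is the set of answers, together with $a,b$ if these are given. It must succeed whichever admissible answers it receives.

For given $p,q$ let $\tau(y):=\inf\{t\mid y\le p+tq\}$. Thus $\tau(y)=+\infty$ if $y_l>p_l$ for some $l$ with $q_l=0$, and otherwise $\tau(y)=\max_{q_l>0}(y_l-p_l)/q_l$. Problem (4) minimizes $\tau$ over $Y$. The function $\tau$ is lower semicontinuous, and the componentwise maximum $y\vee y'$ satisfies

$$\tau(y\vee y')=\max\{\tau(y),\tau(y')\}. \tag{5}$$

## 3. Parametric Description of the Efficient Outcomes

First let $k=2$. Put $\Lambda:=W+H$ and

$$s(y):=(y_1-a_1)+(a_2-y_2),\qquad T:=s(N). \tag{6}$$

Of two different efficient outcomes, one has a strictly larger first and a strictly smaller second component than the other. Hence $\{0,\Lambda\}\subseteq T\subseteq[0,\Lambda]$, each $t\in T$ belongs to exactly one $y(t)\in N$, and

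$$\|y(t)-y(t')\|_1=|t-t'|. \tag{7}$$

The function $d(t):=a_2-y_2(t)$ is increasing on $T$, with values in $[0,H]$.

For $\sigma\in[0,\Lambda]$, let $A(\sigma)\in T$ be the parameter of the answer received for $OP(a+\frac{\sigma}{\Lambda}(b-a),e)$. For $u<w$ in $T$, let $c(u,w):=s(y(u)\vee y(w))$, which lies in $(u,w)$.

LEMMA 3.1. *Let $t=A(\sigma)$.*

*(a) The closed interval with end points $\sigma$ and $t$ contains no element of $T$ other than $t$.*

*(b) If $v\in T$ and $v<\sigma<t$, then $t-\sigma\le d(t)-d(v)$.*

*(c) If $\sigma=c(u,w)$ and $T\cap(u,w)\neq\emptyset$, then $u<t<w$.*

*Proof.* Let $z$ be as in Lemma 2.1(b). Since $s$ is constant in direction $e$, we have $s(z)=\sigma$. Therefore

$$t'-\sigma=(y_1(t')-z_1)-(y_2(t')-z_2)\qquad\text{for }t'\in T. \tag{8}$$

Moreover $y(t)\le z$, with equality in at least one component.

(a) Suppose that $t<\sigma$. By (8), $y_1(t)<z_1$, so $y_2(t)=z_2$. Any $t'\in T\cap(t,\sigma]$ would satisfy $y_2(t')<z_2$ and, by (8), also $y_1(t')<z_1$. This contradicts Lemma 2.1(b). The case $t>\sigma$ is symmetric.

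(b) Here $y_1(t)=z_1$, so $t-\sigma=z_2-y_2(t)$. If $y_2(v)<z_2$, then (8) gives $y(v)<z$, which is impossible. Hence $z_2\le y_2(v)$, and the estimate follows.

(c) The points $z$ and $\bar y:=y(u)\vee y(w)=(y_1(w),y_2(u))$ differ by a multiple of $e$. Every $t'\in T\cap(u,w)$ satisfies $y(t')<\bar y$. By optimality, $y(t)\le z<\bar y$, which means $u<t<w$. □

Now let $k\ge2$ be arbitrary. After a translation, $N\subseteq[0,D]^k$ with $D>0$, and thus $P\subseteq\mathbb R^k_+$. We call $y\in N$ *$(\delta,\eta)$-stable* if

$$y'\in Y,\quad y'<y+\eta e\qquad\Longrightarrow\qquad y'\ge y-\delta e. \tag{9}$$

We describe such outcomes by a coarse and a fine grid. Fix $\delta>0$ and an integer $r\ge1$, and put

$$\eta:=\delta/r,\qquad L:=\lceil D/\delta\rceil,\qquad G:=\{0,\eta,2\eta,\dots,L\delta\}.$$

The function $\rho(t):=\delta(\lceil t/\delta\rceil-2)$ satisfies

$$t-2\delta\le\rho(t)<t-\delta. \tag{10}$$

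It takes exactly $L-1$ non-negative values on $G$. For $g\in G^k$, let $g^{[j]}$ arise from $g$ by replacing $g_j$ with $\rho(g_j)$. Our parameter set is

$$U:=\{g\in G^k\mid g^{[j]}\notin P\ \text{ for }j=1,\dots,k\}. \tag{11}$$

LEMMA 3.2. *(a) If $g\in U$, $y,y'\in Y$ and $y,y'\le g$, then $\|y-y'\|_\infty<2\delta$.*

*(b) For each $(\delta,\eta)$-stable $y\in N$ there is a maximal element $g$ of $U$ with $y\le g$.*

*Proof.* (a) If $y_j\le\rho(g_j)$, then $y\le g^{[j]}$ and $g^{[j]}\in P$, which is excluded. By (10) we get $g_j-2\delta<y_j\le g_j$ for every $j$. The same holds for $y'$.

(b) Round each component of $y$ up to a multiple of $\eta$. The resulting $g\in G^k$ satisfies $y\le g<y+\eta e$. As $\delta$ is a multiple of $\eta$, we have $\rho(g_j)=\rho(y_j)<y_j-\delta$. An outcome $y'\le g^{[j]}$ would therefore violate (9). Hence $g\in U$. Since $U$ is finite, $g$ lies below a maximal element. □

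A general subset of $G^k$ can have on the order of $(Lr)^{k-1}$ maximal elements. The next lemma saves a factor $r$.

LEMMA 3.3. *The set $U$ has at most $kL(Lr+1)^{k-2}$ maximal elements.*

*Proof.* Different maximal elements are incomparable. So each of them is determined by any $k-1$ of its components. In particular, at most $(L+1)(Lr+1)^{k-2}$ of them have a first component in $\delta\mathbb Z$.

Let $g$ be maximal with $g_1\notin\delta\mathbb Z$. Then $g+\eta e^1\in G^k\setminus U$, and $\rho(g_1+\eta)=\rho(g_1)$. Thus the condition in (11) which fails for $g+\eta e^1$ has an index $j\ne1$:

$$g^{[j]}\notin P,\qquad g^{[j]}+\eta e^1\in P. \tag{12}$$

This implies $\rho(g_j)\ge0$. Prescribe $j$, the value $\rho(g_j)$, and the components $g_l$ with $l\ne1,j$. There are at most $(k-1)(L-1)(Lr+1)^{k-2}$ choices. Since $P+\mathbb R^k_+=P$, at most one $g_1\in G$ satisfies (12) for each choice. Maximality then determines $g_j$.

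The assertion follows from $L+1+(k-1)(L-1)\le kL$. □

## 4. Construction of the Approximations

THEOREM 4.1. *Let $k=2$ and let (2) hold. Given $a$ and $b$, the following algorithm finds an $\varepsilon$-approximation with respect to $\|\cdot\|_1$ by solving at most $(W+2H)/\varepsilon$ scalar problems. If $N$ is connected, it solves $\lceil (W+H)/(2\varepsilon)\rceil-1$ of them.*

Dividing $f$ by $\varepsilon$, we assume $\varepsilon=1$ in the algorithm and in the proof.

ALGORITHM FOR TWO CRITERIA

(*Step 0*) Put $v:=0$.

(*Step 1*) If $v\ge\Lambda-2$, STOP. Otherwise compute $w:=A(v+2)$.
- If $w<v+1$, put $u:=w$ and $\sigma:=v+2$, and go to Step 3.
- If $v+1\le w\le v+2$, put $v:=w$ and repeat Step 1.
- If $w>v+2$, go to Step 2.

(*Step 2*) Put $\kappa:=(w-v-2)+d(w)-d(v)$.
- If $\kappa\le1$, compute $A(w-1)$.
- If $\kappa>1$, compute $t:=A(v+1)$. If then $t<v+1$, compute also $A(c(t,w))$.

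In both cases put $v:=w$ and go to Step 1.

(*Step 3*) If $\sigma\ge\Lambda-1$, STOP. Otherwise compute $w:=A(\sigma+1)$.
- If $w=u$, increase $\sigma$ by 1 and repeat Step 3.
- If $w\ne u$, compute $A(c(u,w))$ in case that $w>\sigma+1$. Then put $v:=w$ and go to Step 1.

*Proof of Theorem 4.1.* Call $0$, $\Lambda$ and the values of $A$ computed so far *known*. Call a number *covered* if it is within distance 1 of a known one. By (7), we have to cover $T$.

Let $m$ be the number of scalar problems solved so far. We show by induction that the following statements hold on entering Step 1 and Step 3, respectively.

(I) The number $v$ is known, $T\cap[0,v]$ is covered, and $m\le v+d(v)$.

(II) The number $u$ is known, $u<\sigma\le\Lambda$, $T\cap(u,\sigma]=\emptyset$, $T\cap[0,\sigma]$ is covered, and $m\le\sigma+d(u)-1$.

Statement (I) is true after Step 0.

*Step 1.* By Lemma 3.1(a), $w\ge v$. If $w\le v+2$, then $[v,w]$ is covered by its end points. If in addition $w\ge v+1$, the bound in (I) grows by at least 1, so (I) persists. If $w<v+1$, then $T\cap(w,v+2]=\emptyset$ and the new count is at most $v+d(v)+1\le(v+2)+d(w)-1$. This gives (II).

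*Step 2.* Here $T\cap[v+2,w)=\emptyset$. When $v$ is replaced by $w$, the bound in (I) grows by $2+\kappa$, where $\kappa>0$. Including the problem solved in Step 1, we use two problems if $\kappa\le1$, and at most three if $\kappa>1$. So the count in (I) is preserved. It remains to cover $T\cap[v,w]$.

Let $\kappa\le1$ and $t=A(w-1)$. By Lemma 3.1(a), $t\in[v,w]$. We have

$$t\le w-1+d(w)-d(v)=v+1+\kappa\le v+2.$$

The first inequality is trivial if $t\le w-1$, and follows from Lemma 3.1(b) otherwise. Thus $[v,t]$ is covered by its end points. By Lemma 3.1(a), $T\cap(t,w]\subseteq[w-1,w]$, and this interval is covered by $w$.

Let $\kappa>1$ and $t=A(v+1)\in[v,w]$. Only the elements of $T$ in $J:=(v+1,v+2)$ can still be uncovered. If $t\in[v+1,v+2]$, then $t$ covers $J$. If $t>v+2$, then $T\cap J=\emptyset$. If $t<v+1$, then $T\cap(t,w)=T\cap J$. When this set is non-empty, Lemma 3.1(c) shows that $A(c(t,w))$ lies in $J$ and hence covers $J$.

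*Step 3.* By Lemma 3.1(a) and (II), either $w=u$ or $w>\sigma$.

If $w=u$, then $T\cap(u,\sigma+1]=\emptyset$, and (II) holds for $\sigma+1$.

If $\sigma<w\le\sigma+1$, then $w$ covers $[\sigma,w]$, and the new count is at most $\sigma+d(u)\le w+d(w)$.

If $w>\sigma+1$, then $T\cap(u,w)\subseteq(\sigma,\sigma+1)$. By Lemma 3.1(c), this set is empty or covered by $A(c(u,w))$. The new count is at most $\sigma+1+d(u)\le w+d(w)$. In the last two cases we obtain (I), and the induction is complete.

The bounds in (I) and (II) never exceed $\Lambda+H=W+2H$. Every pass through Step 1 or Step 3 either stops or solves a problem. So the algorithm stops after at most $W+2H$ problems. At that moment the remaining interval $[v,\Lambda]$ is covered by $v$ and $\Lambda$, or the remaining interval $[\sigma,\Lambda]$ is covered by $\Lambda$.

If $N$ is connected, then $T=[0,\Lambda]$, and Lemma 3.1(a) gives $A(\sigma)=\sigma$. The algorithm then uses exactly the parameters $2,4,\dots$ below $\Lambda$. □

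THEOREM 4.2. *Let $k\ge2$, let (2) hold, and let $N\subseteq[0,D]^k$. Let $\varepsilon>0$, let $r\ge1$ be an integer, and put $L:=\lceil2D/\varepsilon\rceil$. The following algorithm solves at most*

$$2kL(Lr+1)^{k-2} \tag{13}$$

*scalar problems. Every $(\frac\varepsilon2,\frac\varepsilon{2r})$-stable efficient outcome lies within distance $\varepsilon$ of an answer in the maximum norm.*

ALGORITHM WITH TWO ROUNDS

(*Step 0*) Put $\delta:=\varepsilon/2$, and define $\eta$, $G$ and $\rho$ as in Section 3.

(*Step 1*) For each $j\in\{1,\dots,k\}$ fix one index $i\neq j$. Solve $OP(p,e^i)$ for all $p$ such that $p_i=0$, $p_j$ is a non-negative value of $\rho$ on $G$, and $p_l\in G$ for $l\ne i,j$. Determine $U$ from the optimal values.

(*Step 2*) Solve $OP(g,e)$ for each maximal element $g$ of $U$. STOP.

*Proof of Theorem 4.2.* If $OP(p,e^i)$ has the value $M$, then $p+te^i\in P$ exactly when $t\ge M$. Points with a negative component do not belong to $P$. Therefore the $k(L-1)(Lr+1)^{k-2}$ problems of Step 1 decide all conditions in (11). Together with Lemma 3.3 this gives (13).

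Let $y$ be stable. By Lemma 3.2(b), $y\le g$ for some maximal $g\in U$. Then $OP(g,e)$ has a value $M\le0$, so its answer $y'$ satisfies $y'\le g$. Lemma 3.2(a) yields $\|y-y'\|_\infty<\varepsilon$. □

COROLLARY 4.3. *Under the assumptions of Theorem 4.2, the following statements hold in the maximum norm.*

*(a) For $r=\lceil K\rceil$, every efficient outcome with trade-off bound $K$ lies within $\varepsilon$ of an answer. No condition on the other outcomes is required.*

*(b) If $Y\subseteq\mathbb Z^k$ and $1\le\varepsilon\le D$, then $r=\lceil\varepsilon/2\rceil$ gives an $\varepsilon$-approximation with $O(D^{k-1}/\varepsilon)$ scalar problems for fixed $k$.*

*(c) For each problem and each $\theta>0$ there is an $r_0$ such that the answers form an $(\varepsilon+\theta)$-approximation for all $r\ge r_0$.*

*Proof.* (a) If $y'\in Y$ and $y'<y+\eta e$, then (3) gives $y_j-y_j'\le K\eta\le\delta$ for all $j$. Thus $y$ is stable.

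(b) Here $\eta\le1$. For $y\in N$ and $y'\in Y$, the inequality $y'<y+\eta e$ implies $y'\le y$ and hence $y'=y$. So all efficient outcomes are stable. Moreover, $L=O(D/\varepsilon)$ and $Lr=O(D)$.

(c) Each $y\in N$ is $(\delta,\eta)$-stable for all sufficiently small $\eta$. Otherwise there are an index $j$ and outcomes $y^\nu<y+e/\nu$ with $y^\nu_j<y_j-\delta$ for infinitely many $\nu$. By (2) these have a cluster point in $P$. It lies below $y$ and differs from $y$, contradicting efficiency. Now cover the bounded set $N$ by finitely many balls of radius $\theta$ with centres in $N$, and take $r_0$ so large that all centres are stable. □

Theorem 4.1 and Corollary 4.3(a) prove the upper bounds in Theorems 1.1 and 1.2.

## 5. Sharpness of the Estimates

In all examples of this section, $Z=Y$ is compact and $f$ is the identity. A solution then carries no information beyond its outcome.

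THEOREM 5.1. *Let $k=2$. Suppose that a deterministic procedure finds an $\varepsilon$-approximation in the maximum norm with at most $m$ scalar problems, for every finite $Y$ with end points $a,b$. Then*

$$m\ge\lceil W/\varepsilon\rceil+2\lceil H/\varepsilon\rceil-4.$$

*Proof.* Put $\alpha:=\lceil W/\varepsilon\rceil-1$ and $\beta:=\lceil H/\varepsilon\rceil-1$, so that $0\le\beta\le\alpha$. We may assume $\alpha\ge1$.

*The instances.* Consider sets $Y=\{y^0,\dots,y^{\alpha+\beta}\}$ with $y^0=a$ and $y^{\alpha+\beta}=b$. Each step has positive width $y^i_1-y^{i-1}_1$ and positive height $y^{i-1}_2-y^i_2$, so all points are efficient.

The first $\alpha-\beta$ steps are *long*: their width exceeds $\varepsilon$. They are followed by $\beta$ pairs of steps. The first step of each pair is *large*: its width and height both exceed $\varepsilon$. The second is subject to no further condition.

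Since $\alpha\varepsilon<W$ and $\beta\varepsilon<H$, such sets exist. All conditions are open. Hence there are non-empty open sets $\Omega_i\subseteq\mathbb R^2$, $0<i<\alpha+\beta$, such that every choice $y^i\in\Omega_i$ is admissible.

*The answers.* Initially $a$ and $b$ are *fixed*, and the other points are *free*. Let the procedure pose a scalar problem, with associated function $\tau$. Near a point $y$ with $y_1\ne p_1$ and $y_2\ne p_2$, the function $\tau$ is either identically $+\infty$, or it is finite, continuous and strictly increasing in direction $e$.

For each free $i$ we can therefore choose such a point $\bar y^i\in\Omega_i$ so that the finite values among the $\tau(\bar y^i)$ differ from each other and from the values at the fixed points. Let $M$ be the minimum of $\tau$ over the chosen and the fixed points.

If $M$ is finite and attained at some $\bar y^i$, we fix $y^i:=\bar y^i$ and give it as the answer. Otherwise we answer with a fixed minimizer, or report infeasibility. In each case we shrink the sets $\Omega_j$ of the remaining free points to neighbourhoods of $\bar y^j$ on which $\tau>M$, or on which $\tau=+\infty$ if $M=+\infty$.

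All answers thus remain correct however the free points are placed later. Each scalar problem fixes at most one point. A problem with two optimal outcomes fixes none, and both of these outcomes were fixed before. When the procedure stops, we place the remaining free points arbitrarily in their sets $\Omega_j$.

*The count.* We claim that for each large step, from $y^{i-1}$ to $y^i$, one of the scalar problems had both points as optimal outcomes.

Suppose not. By (5), $\tau(y^{i-1}\vee y^i)>M$ for every feasible problem posed. By lower semicontinuity, the same is true of

$$\hat y:=(y^{i-1}\vee y^i)-\theta e$$

for sufficiently small $\theta>0$. An infeasible problem has $q_1=0$ and $p_1<a_1$, or $q_2=0$ and $p_2<b_2$. It remains infeasible when $\hat y$ is added. So all answers are also correct for $Y\cup\{\hat y\}$, which has the same end points. For small $\theta$, the point $\hat y$ is efficient there and is farther than $\varepsilon$ from all points of $Y$. The procedure fails on this instance, and the claim follows.

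By Lemma 2.1(b), a scalar problem has at most two efficient optimal outcomes, since each shares a component with $z$. The claim therefore accounts for $\beta$ different problems, none of which fixes a point. It also shows that the end points of all large steps were fixed during the run.

Every other inner point lies between two long steps. It is farther than $\varepsilon$ from the rest of $Y$, so it must have been an answer. Thus all $\alpha+\beta-1$ inner points were fixed during the run, and $m\ge\alpha+2\beta-1$. □

This completes the proof of Theorem 1.1.

For the next two results we admit *general procedures*. These may minimize any lower semicontinuous function $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ over $Y$, possibly with a second stage for breaking ties. They receive the optimal value and, if it is finite, one minimizer. They may output any finite set. Weighted sums and problems with lower and upper bounds on the criteria are included. Subproblems having efficiency as a constraint are not.

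We shall use a simple observation: an answer for $Y$ stays correct for every subset of $Y$ which contains it, and infeasibility is inherited by all subsets.

THEOREM 5.2. *Let $k\ge3$, $K\ge k$, $0<\varepsilon\le D/4$ and $r:=\lfloor K\rfloor-k+1$. Suppose that a deterministic general procedure finds an $\varepsilon$-approximation in the maximum norm for every finite $Y\subseteq[0,D]^k$ whose efficient outcomes all have trade-off bound $K$. Then on one such instance it solves at least*

$$\frac{r^{k-2}}2\left(\frac{D}{2(k-1)\varepsilon}\right)^{k-1} \tag{14}$$

*scalar problems.*

*Proof.* Put $h:=2\varepsilon$ and $\gamma:=h/r$. Let $B$ consist of all $u\in\mathbb R^k$ with

$$\sum_l u_l=D,\qquad u_1,\dots,u_{k-2}\in\gamma\mathbb Z\cap\Big[0,\frac D{k-1}\Big],\qquad u_k\in2h\mathbb Z\cap\Big[0,\frac D{k-1}\Big].$$

The number of elements of $B$ is at least (14). Differences of elements of $B$ lie in $\gamma\mathbb Z^k$. Write $u':=u+he^k$, and define

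$$Y^0:=B\cup\{u'\mid u\in B\},\qquad Y^u:=Y^0\setminus\{u\}\quad(u\in B).$$

These sets lie in $[0,D]^k$. The efficient outcomes of $Y^0$ are the points of $B$.

We check the trade-offs. By monotonicity, it suffices to verify (3) for efficient $y'$. Between two points of $B$ it holds with the constant $k-1$, since their components have the same sum.

Now let $v\in B\setminus\{u\}$, and put $\mu:=\max_l(v_l-u'_l)$ and $\nu:=\max_l(u'_l-v_l)$. If $v_k>u_k$, then $\mu\ge h\ge\gamma$. Otherwise $v_l>u_l$ for some $l<k$, and again $\mu\ge\gamma$. It follows that the efficient outcomes of $Y^u$ are $u'$ and the points of $B\setminus\{u\}$. The components of $v-u'$ add up to $-h$. Therefore

$$\mu\le(k-1)\nu,\qquad \nu\le h+(k-1)\mu\le(r+k-1)\mu\le K\mu.$$

So $Y^0$ and all $Y^u$ belong to the class under consideration.

Run the procedure on $Y^0$. Its output is a subset of $B$. If it solves fewer than $|B|$ problems, some $u\in B$ is never an answer. The same run is then possible on $Y^u$. But $u'$ is efficient in $Y^u$, and its last component differs by at least $h>\varepsilon$ from that of every point of $B$. This contradicts (1). □

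Since $K<r+k\le(k+1)r$, Theorem 1.2 follows.

REMARK. For integers $\varepsilon$ and $D$ with $1\le\varepsilon\le D/4$, the same construction with $r=2\varepsilon$ has integer outcomes. Thus the order $D^{k-1}/\varepsilon$ in Corollary 4.3(b) is optimal for $k\ge3$.

The next result shows that convexity cannot replace the trade-off bound.

PROPOSITION 5.3. *Let $0<\varepsilon<1$. There is no $m$ such that a deterministic general procedure finds an $\varepsilon$-approximation in the maximum norm for every polytope $Y\subseteq[0,1]^3$ with at most $m$ scalar problems.*

*Proof.* Given $m$, let $\ell:=2m+2$ and $u^i:=(i/\ell,(1-i/\ell)^2)$ for $0\le i\le\ell$. Let $Y^0$ be the prism with vertices $(u^i,0)$ and $(u^i,1)$. For $0<i<\ell$, let $Y^i$ be the convex hull of all these vertices except $(u^i,0)$.

A point of $Y^0\setminus Y^i$ has its first component strictly between $(i-1)/\ell$ and $(i+1)/\ell$. So each answer for $Y^0$ lies outside at most two of the $2m+1$ sets $Y^i$. Hence some $Y^i$ contains all answers and admits the same run.

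The output consists of efficient outcomes of $Y^0$, so its points have third component 0. On $Y^i$, the function $2(1-i/\ell)y_1+y_2$ is minimized only at $(u^i,1)$. This point is therefore efficient in $Y^i$, and its distance from the output is at least 1. □

Finally, the scalar problems cannot all be chosen in advance, as they are in [6].

PROPOSITION 5.4. *Let $k\ge2$, $K\ge1$ and $0<\varepsilon<D/4$. Suppose that a fixed list of $m$ problems (4) yields an $\varepsilon$-approximation in the maximum norm for every finite $Y\subseteq[0,D]^k$ whose efficient outcomes all have trade-off bound $K$. Then*

$$m\ge\frac1k\left(\frac{K(D-4\varepsilon)}{4\varepsilon}\right)^{k-1}.$$

*Proof.* Put $h:=2\varepsilon$ and $\gamma:=h/K$. For $u\in(h,D-h)^k$, let $Y$ consist of $u$ and the points

$$y^l:=u+\gamma e^l-h(e-e^l),\qquad l=1,\dots,k.$$

For two different points $y^l$, both maxima in (3) equal $h+\gamma$. For $u$ and $y^l$ they are $h$ and $\gamma$. So all points are efficient and have trade-off bound $K$.

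The point $u$ has distance $h$ from the others. It must therefore be the answer to some listed problem, and $z=p+Mq\ge u$ for this problem. If $z_l>u_l+\gamma$, then $y^l<z$, contrary to Lemma 2.1(b). Hence the line $p+\mathbb Rq$ meets the cube $u+[0,\gamma]^k$.

Let $u$ range over a grid of mesh $2\gamma$ with $\ell:=\lceil(D-2h)/(2\gamma)\rceil$ values in each coordinate. This gives $\ell^k$ disjoint cubes. Along a line with direction $q\ge0$, the sum of the grid indices increases strictly from one cube to the next. So a line meets at most $k\ell$ cubes, and $m\ge\ell^{k-1}/k$. □

For $k=2$, letting $K\to\infty$ shows that no finite list serves all problems with outcomes in $[0,D]^2$.

## 6. Two Examples

EXAMPLE 6.1. Let $\varepsilon=1$, and let $Y$ consist of $a=(0,1.5)$, $b=(1.5,0)$ and $y=(1.4,1.4)$. Then $T=\{0,\,1.5,\,3\}$. The algorithm for two criteria first obtains $A(2)=3$. Since $\kappa=2.5$, it next computes $A(1)=0$. These two equidistant parameters have missed $y$, although $y$ is farther than $\varepsilon$ from both end points. The third problem has the parameter $c(0,3)=1.5$, and its answer is $y$.

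EXAMPLE 6.2. The table compares the bounds for $\varepsilon=0.1$ in the Euclidean norm. The first column of numbers uses the ranges of Example 5.1 in [6]. All entries exclude the two end points.

| | $W=5,\ H=4$ | $W=100,\ H=1$ |
|---|---|---|
| Bound of [6], $N$ connected | 51 | 50004 |
| Theorem 4.1, $N$ connected | 44 | 504 |
| Theorem 4.1, $N$ arbitrary | 130 | 1020 |
| Lower bound of Theorem 5.1, $N$ arbitrary | 126 | 1016 |
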